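# Separation Power of Sparse Convolutional Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow convolutional network with global pooling distinguishes all inputs up to translation when its filter covers the whole domain. On a cycle of length $n$, a contiguous filter needs at least $n/2$ taps to do so. We ask how many taps are needed when their positions may be chosen freely. For every cyclic group the answer is $n^{2/3+o(1)}$, and it is $\Theta(n^{2/3})$ when $n$ has boundedly many distinct prime factors. The filter is explicit, and the lower bound holds for all abelian groups. For an arbitrary group of order $N$, we prove that a random filter with $N2^{-\Theta(\sqrt{\log N})}$ taps separates all orbits. Elementary abelian $2$-groups show that this is optimal up to the constant in the exponent. The results hold for every continuous non-polynomial activation and make no genericity assumption on the inputs.

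## 1 Introduction

An invariant model can approximate a target only if it distinguishes the inputs that the target distinguishes. Its separation power is maximal when the only inputs it identifies are those in a common orbit. Pacini et al. (2025a) studied how separation power depends on the architecture of an equivariant network. For shallow circular convolutional networks (CNNs) on $\mathbb Z_n$ with a filter of $k$ consecutive taps, they obtained a chain of identification relations

$$\rho(n\text{-CNN})\subseteq\dots\subseteq\rho(2\text{-CNN})\subseteq\rho(1\text{-CNN}),$$

whose smallest member is the orbit relation.

Their layer spaces also allow filters whose taps are not consecutive. The chain is therefore one path through a family indexed by all subsets of the group. This suggests a question: *how few taps can a filter have and still attain maximal separation power?*

We determine the exponent for all cyclic groups (Section 5.2). We then show that it increases for groups of large rank (Section 5.3), and find the worst case over all finite groups (Section 5.4). Complete proofs are in the Appendix.

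**Contributions.** **(i)** We construct an orbit-separating filter on $\mathbb Z_n$ with $n^{2/3+o(1)}$ taps for every $n$ (Theorem 1). **(ii)** We prove that every abelian group of order $N$ requires $\Omega(N^{2/3})$ taps (Theorem 2), and that groups of large rank require more (Theorem 3). **(iii)** We prove that, on every finite group, a random filter of density $2^{-\sqrt{\log N}/5}$ separates all orbits with high probability (Theorem 4). The rate $\sqrt{\log N}$ is optimal (Corollary 1). **(iv)** We extend the lower bounds to the receptive fields of networks of any depth and width (Corollary 2).

## 2 Related Work

Shallow networks with regular hidden representations, that is, with full filters, are universal (Ravanbakhsh, 2020) and separate all orbits (Pacini et al., 2025a). Pacini et al. (2025b) show that a fully connected readout turns separation into approximation.

Our question reduces to recovering a signal from the multiset of its windows. This is studied as shotgun assembly (Mossel & Ross, 2019), including for gapped windows (Preparata & Upfal, 2000) and on groups (Raymond et al., 2020). Those works concern random signals, for which windows of logarithmic size can suffice. Here one shape must work for all signals.

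The closest results concern the *$k$-deck* of a signal, its correlation function of order $k$. The $6$-deck determines positive rational signals on $\mathbb Z_n$ up to translation (Grünbaum & Moore, 1995). The $3$-deck suffices for odd primes (Radcliffe & Scott, 1998), odd prime powers, and products of two odd primes (Pebody, 2004). A filter determines the $k$-deck if it is *$k$-universal*, meaning that it contains a translate of every $k$-element set. Alon et al. (2009) show that such sets have at least $\frac12N^{1-1/k}$ elements, and that $72N^{1-1/k}$ suffice in cyclic groups.

Together, these results give $O(n^{5/6})$ taps for every $n$, and $O(n^{2/3})$ for the special lengths just listed. We regard these consequences as known. However, the $3$-deck fails for every even $n\ge12$ and for many odd $n$ (Keleti & Kolountzakis, 2006), so for those lengths this route cannot go below order $n^{3/4}$. On $\mathbb Z_2^m$, where decks of order $\Omega(m)$ are needed, it requires a constant fraction of the group. Our upper bounds pass both barriers by using more of a window than its correlations of low order.

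## 3 The Relevance of Filter Shape

The number of taps is the number of weights in a filter, and the cost of evaluating it directly at one position. The positions of the taps affect neither quantity, but they do affect separation.

Consider the signal on $\mathbb Z_n$ with value $1$ at $0$, value $2$ at $u$, and zeros elsewhere. A filter with support $S$ sees both marks at once only if $u\in S-S$. This forces about $n/2$ taps for an interval, but only about $\sqrt n$ for a well-spread set. The true optimum lies strictly between these two orders of magnitude.

## 4 Preliminaries

### 4.1 Groups and Signals

Let $G$ be a finite group of order $N$. A *signal* is an element $x\in\mathbb R^G$, and $G$ acts by $(tx)(u)=x(t^{-1}u)$. Abelian groups are written additively. We write $\log$ for $\log_2$, and $\omega(n)$ for the number of distinct primes dividing $n$.

### 4.2 Convolutional Neural Spaces

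Fix a continuous non-polynomial activation $\sigma:\mathbb R\to\mathbb R$.

**Definition 1 (Filters).** A *filter* is a non-empty set $S\subseteq G$, whose elements are called *taps*. The neural space $S$-CNN consists of the functions

$$x\longmapsto a\sum_{g\in G}\sigma\Big(\sum_{s\in S}w_s\,x(gs)+b\Big)+a',\qquad w\in\mathbb R^S,\quad a,a',b\in\mathbb R.$$

Its identification relation $\rho(S)$ is the set of pairs of signals on which all these functions agree.

**Definition 2 (Completeness).** A filter $S$ is *complete* if $(x,y)\in\rho(S)$ implies $y\in Gx$. We denote by $\kappa(G)$ the least size of a complete filter.

**Example 1.** An interval of length $k$ in $\mathbb Z_n$ gives the space $k$-CNN of Pacini et al. (2025a). An arithmetic progression gives a dilated convolution.

## 5 Main Results

We first remove the activation from the problem. We then treat cyclic groups, abelian groups of higher rank, and arbitrary groups.

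### 5.1 The Window Criterion

The *window* of $x$ at $g$ is the vector $(x(gs))_{s\in S}$. The following is a special case of the characterization theorem of Pacini et al. (2025a).

**Proposition 1.** *We have $(x,y)\in\rho(S)$ if and only if there is a permutation $\pi$ of $G$ such that*

$$x(gs)=y(\pi(g)s)\qquad\text{for all }g\in G,\ s\in S.\tag{1}$$

Thus $\kappa(G)$ does not depend on $\sigma$. Condition (1) and the property of being translates are both unchanged by an injective relabeling of the values, so it suffices to consider integer signals.

### 5.2 The Cyclic Theorem

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, the group $\mathbb Z_n$ has an explicit complete filter with at most $C^{\omega(n)}n^{2/3}$ taps.*

*Proof outline.* Finite differences isolate the Fourier components of each maximal order $d$. Reduction modulo $2$ produces the lower frequencies that triple correlations may lack when $d$ is even. This locates each component up to a shift $t_d$.

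To compare two shifts, we correlate two pointwise features with a pattern occupying two whole cosets of a subgroup. Such a pattern can involve many taps, but it fits in the same budget because it need only be positioned modulo that subgroup. The shifts are then compatible, and the Chinese remainder theorem combines them. ∎

**Theorem 2.** *Every abelian group of sufficiently large order $N$ satisfies $\kappa(G)\ge\frac16N^{2/3}$.*

*Proof outline.* We place two nine-point sets with equal difference multisets at random. A smaller filter sees at most two points of either set at a time, and so identifies them. Groups containing $\mathbb Z_2^2$ are handled by Theorem 3. ∎

Since $\omega(n)=O(\log n/\log\log n)$, we obtain

$$\kappa(\mathbb Z_n)=n^{2/3+o(1)}.$$

When $\omega(n)$ is bounded, for example when $n$ is a power of two, $\kappa(\mathbb Z_n)=\Theta(n^{2/3})$.

### 5.3 The Role of Rank

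The exponent $2/3$ does not extend to all abelian groups.

**Theorem 3.** *Let $G$ be abelian with a subgroup isomorphic to $\mathbb Z_p^{k-1}$, where $p$ is prime and $k\ge2$. If its index $M$ is at least $k$, then*

$$\kappa(G)^k\ge(M-1)(M-2)\cdots(M-k+1).$$

*Proof outline.* We distribute a parity constraint over $k$ cosets of the subgroup. A filter detects it only if one of its translates meets all $k$ cosets. ∎

### 5.4 The Role of Randomness

Nevertheless, a vanishing fraction of any finite group suffices, and the taps can be chosen without knowing its structure.

**Theorem 4.** *Let $G$ be any group of order $N$. Include each element in $S$ independently with probability $\delta=2^{-\sqrt{\log N}/5}$. Then $S$ is complete with probability $1-o(1)$ as $N\to\infty$, uniformly in $G$.*

*Proof outline.* By (1), each window of $x$ agrees with some translate of $y$. We show that, for all but $N^{3/4+o(1)}$ windows, this translate differs from $x$ in at most $\delta^{-O(1)}$ positions. After possibly exchanging $x$ and $y$, a set of $O(\log(1/\delta))$ positions distinguishes $x$ from all such nearby translates. That set lies in so many windows that one of them is not exceptional. ∎

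**Corollary 1.** *For sufficiently large $N$, every group of order $N$ satisfies*

$$\kappa(G)\le 2N\,2^{-\frac15\sqrt{\log N}}.$$

*For sufficiently large $N=2^m$, we have $\kappa(\mathbb Z_2^m)\ge N\,2^{-2\sqrt{\log N}}$.*

## 6 Implications on Practical Models

### 6.1 Contiguous and Dilated Convolutions

Dilation alone does not achieve the saving in Theorem 1.

**Proposition 2.** *A complete filter in $\mathbb Z_n$ that is an arithmetic progression has at least $n/2$ taps.*

### 6.2 Deep Convolutional Networks

**Corollary 2.** *Consider convolutional layers with supports $S_1,\dots,S_L$, any numbers of channels and pointwise activations, followed by sum pooling and an arbitrary readout. If these networks separate all orbits, then their receptive field satisfies $|S_L\cdots S_1|\ge\kappa(G)$.*

On a periodic grid with $N$ sites, the receptive field must therefore contain $\Omega(N^{2/3})$ sites at any depth. On a three-dimensional periodic grid with even sides, Theorem 3 with $p=2$ and $k=4$ raises this to $\Omega(N^{3/4})$.

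## 7 Limitations

The upper bounds are asymptotic, and their constants are too large to recommend these filters at practical sizes. They concern exact separation and give no margin against noise. We do not know whether the factor $C^{\omega(n)}$ can be replaced by a constant, or what the optimal constant between $1/5$ and $2$ is in Corollary 1. We also leave open whether the exponent $2/3$ is attained on $\mathbb Z_n^2$ for all $n$.

## 8 Conclusions

The shape of a filter changes the cost of maximal separation power by a polynomial factor. On a cycle, intervals and progressions need linearly many taps, whereas the best filters need $n^{2/3+o(1)}$. Over all finite groups the required density tends to zero, and $\mathbb Z_2^m$ exhibits the slowest rate up to a constant in the exponent.

# Appendix

## A The Window Criterion

*Proof of Proposition 1.* Condition (1) clearly implies identification. Conversely, let $v_1,\dots,v_m$ be the distinct windows occurring in $x$ or $y$. Let $c_i$ be the multiplicity of $v_i$ in $x$ minus its multiplicity in $y$. Choose $w$ such that the numbers $\lambda_i=w\cdot v_i$ are distinct. Identification gives

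$$\sum_i c_i\,\sigma(r\lambda_i+b)=0\qquad\text{for all }r,b\in\mathbb R.$$

Every mollification $\sigma_\varepsilon$ satisfies the same identity. Differentiating at $r=0$ gives $\sigma_\varepsilon^{(j)}(b)\sum_i c_i\lambda_i^j=0$. If some $c_i\ne0$, the Vandermonde determinant shows that the sum is non-zero for some $j<m$. All $\sigma_\varepsilon$, and hence $\sigma$, are then polynomials of degree less than $m$, a contradiction. ∎

## B The Cyclic Theorem

### B.1 Types and Finite Differences

For functions on $\mathbb Z_n$, put $T_bF(g)=F(g+b)$ and $\hat F(\chi)=\sum_gF(g)\overline{\chi(g)}$. Then $\widehat{T_bF}(\chi)=\chi(b)\hat F(\chi)$.

Let $\zeta_d=e^{2\pi i/d}$. For a unit $u$ modulo $d$, let $\gamma_u$ be the automorphism $\zeta_d\mapsto\zeta_d^u$ of $\mathbb Q(\zeta_d)$. If $F$ is integer-valued and the order of $\chi$ divides $d$, then $\hat F(\chi^u)=\gamma_u(\hat F(\chi))$. Hence the vanishing of $\hat F(\chi)$ depends only on the order of $\chi$, a fact used throughout the work on decks.

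Call $d\mid n$ a *type* of $F$ if $\hat F$ is non-zero at the characters of order $d$. Call $F$ *pure of type $d$* if its set of types is $\{d\}$. The function $F$ is $d$-periodic exactly when all its types divide $d$. If $F$ is pure of type $d$, summing a geometric series gives

$$\sum_{j=0}^{m-1}T_b^jF=0\qquad\text{whenever }d\nmid b\text{ and }d\mid mb.\tag{2}$$

For a prime $p\mid d$, let $b_{d,p}$ be the largest divisor of $n$ with $p$-adic valuation $v_p(d)-1$. Define

$$\partial_d=\prod_{p\mid d}(1-T_{b_{d,p}}).$$

A character of order $m$ equals $1$ at $b_{d,p}$ exactly when $v_p(m)<v_p(d)$. Therefore *the types of $\partial_dF$ are the types of $F$ that are divisible by $d$.*

Let $P_d$ be the set of subset sums of the $b_{d,p}$. Then $\partial_dF(g)$ depends only on the values of $F$ on $g+P_d$, and $|P_d|\le2^{\omega(n)}$.

**Lemma 1 (Halving a type).** *Let $f$ be integer-valued and pure of even type $d$. There is a map $\Psi:\mathbb Z^2\to\{0,1\}$ such that, for $H(g)=\Psi\big(f(g),f(g+\lfloor d/4\rfloor)\big)$, the function $\partial_{d/2}H$ is pure of type $d/2$.*

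*Proof.* After dividing by a power of two, we may assume that $f$ takes an odd value. By (2), $T_{d/2}f=-f$.

If $4\nmid d$, put $f_0=f$. If $4\mid d$, let $I=T_{d/4}$, and put

$$f_0=\begin{cases}f&\text{if }If\not\equiv f\pmod2,\\ (f-If)/2&\text{otherwise.}\end{cases}$$

In the second case $f_0+If_0=f$. Thus $(1-I)f_0\not\equiv0\pmod2$ whenever $4\mid d$. In all cases $f_0$ is integer-valued and pure of type $d$.

Let $H(g)\in\{0,1\}$ be the parity of $f_0(g)$. This function has the required form and is $d/2$-periodic. It therefore suffices to show that $\partial_{d/2}f_0\not\equiv0\pmod 2$.

The factor of $\partial_{d/2}$ for $p=2$ occurs only when $4\mid d$. Its shift is an odd multiple of $d/4$, so it sends $f_0$ to $(1-I)f_0$ modulo $2$, which is non-zero.

For odd $p$, the shift $b=b_{d/2,p}$ satisfies $d\nmid b$ and $d\mid pb$. If $F$ is integer-valued and pure of type $d$, and $T_bF\equiv F\pmod2$, then (2) gives $pF\equiv0$, so $F\equiv0\pmod2$. Hence the remaining factors preserve non-vanishing modulo $2$. ∎

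### B.2 The Filter

All intervals below consist of integers. For $d\mid n$, put $q_d=\lceil d^{1/3}\rceil$, $d'=d/\gcd(d,2)$ and $d''=d/\gcd(d,4)$. Define

$$U_d=[0,q_d^2+q_d)\ \cup\ \bigcup_{j=0}^{q_d}[jq_d^2,\ jq_d^2+q_d),$$

$$B_d=P_d+\{0,\lfloor d/4\rfloor\}+P_{d'}+\{0,\lfloor d'/4\rfloor\}+P_{d''}.$$

For divisors $e\le d$ of $n$, put $c=\gcd(d,e)$ and define

$$Z_{d,e}=\big(q_d\mathbb Z\cap[0,c)\big)+c\mathbb Z,\qquad V_{d,e}=Z_{d,e}\cap[0,e),$$

$$E_c=\{0\}\cup\{c/p:\ p\mid c\text{ prime}\}.$$

The set $Z_{d,e}=V_{d,e}+e\mathbb Z$ meets every interval of $q_d$ consecutive integers. The three scales used here follow the digit construction of Alon et al. (2009). Our filter is the image in $\mathbb Z_n$ of

$$S=\bigcup_{d\mid n}(U_d+B_d)\ \cup\bigcup_{\substack{d,e\mid n\\ e\le d}}\big(V_{d,e}+E_{\gcd(d,e)}+B_e\big).$$

To bound its size, write $\omega=\omega(n)$. We have $|B_d|\le4\cdot8^\omega$, $|E_c|\le\omega+1$ and $|U_d|=O(d^{2/3})$. Since $(e/c)^2\le de/c^2\le n$,

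$$|V_{d,e}|\le e/q_d+e/c\le(de)^{1/3}+\sqrt n.$$

Moreover,

$$\sum_{d\mid n}d^{1/3}\le n^{1/3}\prod_{p\mid n}(1-p^{-1/3})^{-1}\le5^\omega n^{1/3},$$

and $n$ has $O(n^{1/12})$ divisors. Consequently $|S|=O\big((\omega+1)200^\omega n^{2/3}\big)$, as required.

### B.3 Locating One Component

Fix integer signals $x,y$ and a permutation $\pi$ satisfying (1) for this filter. Say that a pair of real functions $(F,F')$ is *matched at $s$* if

$$F(g+s)=F'(\pi(g)+s)\qquad\text{for all }g.$$

The pair $(x,y)$ is matched on $S$. We use two immediate rules.

- A $d$-periodic pair matched at $s$ is matched on $s+d\mathbb Z$.
- Suppose a pair is matched on $s+B$. Apply the same map to the values of each member on $g+B$, for every $g$. The resulting pair of functions of $g$ is matched at $s$.

Call a pair *$d$-admissible* if it is matched on a set $Z$ such that $Z+d\mathbb Z$ meets every interval of $q_d$ consecutive integers. Since $V_{d,d}\subseteq S$, the pair $(x,y)$ is $d$-admissible for every $d\mid n$.

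**Lemma 2.** *Let $(F_1,F_1')$ and $(F_2,F_2')$ be $d$-periodic pairs matched on $U_d$, and let $(H,H')$ be $d$-admissible. For all characters $\xi,\eta$,*

$$\hat F_1(\xi)\,\hat F_2(\eta)\,\overline{\hat H(\xi\eta)}=\hat F_1'(\xi)\,\hat F_2'(\eta)\,\overline{\hat H'(\xi\eta)}.\tag{3}$$

*Proof.* Write $q=q_d$. Given integers $u,v$, choose $w\in[0,d)$ with $w\equiv v-u\pmod d$, and let $j=\lceil w/q^2\rceil\le q$. Some $s\in Z+d\mathbb Z$ satisfies $s+u+w\in[jq^2,jq^2+q)$. It then also satisfies $s+u\in[0,q^2+q)$.

Hence there is $s\in Z$ with $s+u,\,s+v\in U_d+d\mathbb Z$. Substituting $g+s$ for $g$ and using $\pi$ gives

$$\sum_gH(g)F_1(g+u)F_2(g+v)=\sum_gH'(g)F_1'(g+u)F_2'(g+v).$$

Taking the Fourier transform in $(u,v)$ gives (3). ∎

With $d=n$, $F_1=H=x$, $F_2=1$ and $\eta$ trivial, (3) gives $|\hat x|=|\hat y|$. So $x$ and $y$ have the same types. Call a type *maximal* if it divides no other type of $x$.

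**Lemma 3.** *For each maximal type $d$ there is an integer $t_d$ such that*

$$\hat H'(\psi)=\psi(t_d)\hat H(\psi)$$

*for every $d$-admissible pair $(H,H')$ and every character $\psi$ of order dividing $d$.*

*Proof.* Both $f_1=\partial_dx$ and $f_1'=\partial_dy$ are pure of type $d$. If $d$ is odd, let $f_2=f_1$. Otherwise, let $f_2$ be the pure function of type $d/2$ supplied by Lemma 1. Obtain $f_4$ from $f_2$ in the same way. Thus $f_j$ is pure of type $d/\gcd(d,j)$ for $j=1,2,4$.

Apply the same maps and differences to $f_1'$ to obtain $f_2'$ and $f_4'$. All these functions are integer-valued and $d$-periodic. By the definition of $B_d$, each pair $(f_j,f_j')$ is matched on $U_d\cup V_{d,d}$, so it can take any of the three positions in (3).

Fix a character $\chi$ of order $d$, and put

$$\varphi_j=\hat f_j'(\chi^j)\big/\hat f_j(\chi^j)\in\mathbb Q(\zeta_d).$$

For a unit $u$, the corresponding ratio at $\chi^{ju}$ is $\gamma_u(\varphi_j)$.

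Every residue modulo $d$ has the form $u+v$ or $u+2v$ with $u,v$ units. Indeed, working prime by prime, the first form represents all residues when $d$ is odd and all even residues when $d$ is even. The second form represents the remaining ones. In particular, $4\equiv u+v\pmod d$ for some units $u,v$.

Now apply (3). The triples $(F_1,F_2,H)=(f_j,1,f_j)$ give $|\varphi_j|=1$. The triples $(f_1,f_1,f_2)$, $(f_2,f_2,f_4)$ and $(f_1,f_1,f_4)$ then give, respectively,

$$\varphi_2=\varphi_1^2,\qquad\varphi_4=\varphi_2^2,\qquad\varphi_4=\gamma_u(\varphi_1)\gamma_v(\varphi_1).$$

The logarithmic Weil height on non-zero algebraic numbers is non-negative and invariant under Galois conjugation. It satisfies $\operatorname{ht}(a^4)=4\operatorname{ht}(a)$ and $\operatorname{ht}(ab)\le\operatorname{ht}(a)+\operatorname{ht}(b)$. By Kronecker's theorem it vanishes only at roots of unity (Bombieri & Gubler, 2006, §1.5). Our identities give $4\operatorname{ht}(\varphi_1)\le2\operatorname{ht}(\varphi_1)$, so $\varphi_1$ is a root of unity.

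The roots of unity in $\mathbb Q(\zeta_d)$ are $\pm\zeta_d^t$. For even $d$, all of them are powers of $\zeta_d$. For odd $d$, the identity $\varphi_1^2=\varphi_2=\gamma_2(\varphi_1)$ excludes the minus sign. Therefore there is $t_d$ with $\varphi_j=\chi^j(t_d)$ for $j=1,2,4$.

Finally, write $\psi=\chi^u\chi^{jv}$ with $j\in\{1,2\}$ and units $u,v$. Apply (3) to $(f_1,f_j,H)$ and cancel the non-zero factor $\hat f_1(\chi^u)\hat f_j(\chi^{jv})$. ∎

### B.4 Aligning the Components

**Lemma 4.** *If $e\le d$ are maximal types, then $t_d\equiv t_e\pmod{\gcd(d,e)}$.*

*Proof.* Put $c=\gcd(d,e)$ and suppose the congruence fails. Some multiple of $t_e-t_d$ is then congruent modulo $c$ to $w=c/p$, for a prime $p\mid c$.

The functions $h=\partial_ex$ and $h'=\partial_ey$ are pure of type $e$. Lemma 3, applied to $(x,y)$ at $e$, gives $h'=T_{t_e}h$. The pair $(h,h')$ is matched on $V_{d,e}+E_c$, and hence, by periodicity, on $Z_{d,e}+E_c$.

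Let $A=c\mathbb Z_n$ and $Q=A\cup(A+w)$. Choose $g_0$ with $h(g_0)\ne0$, and define

$$H(g)=\mathbf 1\big[h(g+r)=h(g_0+r)\text{ for all }r\in Q\big],$$

$$H'(g)=\mathbf 1\big[h'(g+r)=h(g_0+r)\text{ for all }r\in Q\big].$$

Then $H'=T_{t_e}H$. Since $Z_{d,e}+Q\subseteq Z_{d,e}+E_c$, the pair $(H,H')$ is matched on $Z_{d,e}$ and is therefore $d$-admissible. Lemma 3 now gives

$$\psi(t_e)\hat H(\psi)=\psi(t_d)\hat H(\psi)$$

for all $\psi$ of order dividing $c$. Thus $\sum_{a\in A}T_aH$ is invariant under the shift $t_e-t_d$, and hence under $w$.

This sum is positive at $g_0$. For every integer $j\neq0$ there is consequently $g_j\in g_0+jw+A$ with $H(g_j)=1$. Put $\theta=g_1-g_0\in w+A$. For every $j$ and every $a\in A$,

$$h(g_j+a+\theta)=h(g_0+a+\theta)=h(g_1+a)=h(g_0+a)=h(g_j+a).$$

So $h(g+\theta)=h(g)$ on $g_0+\mathbb Zw+A$, and

$$\sum_{j=0}^{n-1}h(g_0+j\theta)=n\,h(g_0)\ne0.$$

But $c\nmid\theta$, so $e\nmid\theta$, and this contradicts (2). ∎

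*Proof of Theorem 1.* By Lemma 4 and the Chinese remainder theorem for pairwise compatible congruences, there is $t$ with $t\equiv t_d\pmod d$ for every maximal type $d$. Every type divides a maximal one. Lemma 3 therefore gives $\hat y(\psi)=\psi(t)\hat x(\psi)$ wherever $\hat x(\psi)\ne0$. Elsewhere both transforms vanish. Hence $y=T_tx$, and $S$ is complete. Its size was bounded in Section B.2. ∎

## C The Role of Rank and the Lower Bounds

The following construction uses a parity twist in the manner of Cai et al. (1992).

*Proof of Theorem 3.* Identify the subgroup with $A=\{a\in\mathbb Z_p^k:\sum_ia_i=0\}$. There are $(M-1)\cdots(M-k+1)$ ordered $k$-tuples of distinct cosets of $A$ whose first member is $A$. If a translate of $S$ meets every member of such a tuple, the tuple equals $(s_i-s_1+A)_i$ for some $s_1,\dots,s_k\in S$.

Suppose that $|S|^k$ is smaller than this product. Then there are distinct cosets $u_1+A,\dots,u_k+A$ such that every translate of $S$ misses at least one of them.

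For $e\in\mathbb Z_p^k$, define $x_e(u_i+a)=i$ when $a\in A$ and $a_i=e_i$, and let $x_e$ vanish elsewhere. Take $x=x_0$ and $y=x_e$ with $e=(1,0,\dots,0)$. An identity $y(u+t)=x(u)$ for all $u$ would force $t\in A$ and $t_i=e_i$ for all $i$. This is impossible, so $x$ and $y$ lie in different orbits.

For each coset $g+A$, choose $j$ such that $g+A+S$ misses $u_j+A$. Choose $t\in A$ with $t_i=e_i$ for all $i\ne j$. Then $y(u+t)=x(u)$ for all $u\notin u_j+A$. Letting $\pi$ act on $g+A$ by translation by $t$ gives (1). Thus $S$ is not complete. ∎

The next proof randomizes the classical construction of sets with equal difference multisets (see Keleti & Kolountzakis, 2006, §1).

*Proof of Theorem 2.* If $G$ contains $\mathbb Z_2^2$, Theorem 3 gives $\kappa(G)^3\ge(N/4-1)(N/4-2)$, which suffices. Otherwise the equation $2g=0$ has at most two solutions.

Let $|S|<N^{2/3}/6$. Choose $a_1,a_2,a_3,b_1,b_2,b_3\in G$ independently and uniformly, and put

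$$X=\{a_i+b_j\}_{i,j},\qquad Y=\{a_i-b_j\}_{i,j}.$$

With probability $1-O(1/N)$, the six elements satisfy no non-trivial linear relation with coefficients in $\{-2,\dots,2\}$. On this event $|X|=|Y|=9$, and the two sets are not translates. Indeed, suppose $a_1+b_l=a_{i_l}-b_{j_l}+t$ for $l=1,2,3$. Subtracting the equation for $l\in\{2,3\}$ from the first must give a trivial relation, which forces $j_1=l$. This cannot hold for both values of $l$.

Any three of the nine expressions $a_i+b_j$ are independent and uniform, because three edges of $K_{3,3}$ form a forest. The same holds for $a_i-b_j$. A given triple therefore lies in some translate of $S$ with probability at most $N(|S|/N)^3<1/216$. There are $2\binom93=168$ triples. For large $N$, we can thus also arrange that no translate of $S$ contains three points of $X$ or three points of $Y$.

Every window of $\mathbf 1_X$ or $\mathbf 1_Y$ now contains at most two ones. For $s\ne s'$, the number of windows with ones at $s$ and $s'$ is the multiplicity of $s-s'$ as a difference. These multiplicities agree, since

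$$(a_i+b_j)-(a_{i'}+b_{j'})=(a_i-b_{j'})-(a_{i'}-b_j).$$

In both signals, exactly nine windows have a one at a given tap. The counts of windows with a single one therefore agree, and so do the counts of zero windows. By Proposition 1, $S$ is not complete. ∎

## D The Role of Randomness

Throughout, $N$ is sufficiently large and $\operatorname{dist}$ denotes Hamming distance between signals. Set

$$r=\lceil3\delta^{-1}\ln N\rceil,\quad K=r^3,\quad J=2K,\quad k=\lfloor\log(96J^2)\rfloor,$$

$$\Delta=N^{3/4},\qquad\ell=\lceil N^{5/8}\rceil.$$

Then $K=N^{o(1)}$, $k=(6/5+o(1))\sqrt{\log N}$ and $\delta^k=N^{-6/25+o(1)}$. We use Chernoff's bound in the following form: a binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### D.1 Properties of a Random Filter

**Lemma 5.** *With probability $1-o(1)$, the following statements hold.*

**(a)** *Every set of at most $k$ elements is contained in $gS$ for at least $\delta^kN/(2k^2)$ elements $g$.*

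**(b)** *Every set of at least $K$ elements is disjoint from $gS$ for fewer than $K$ elements $g$.*

**(c)** *Let $g_1,\dots,g_\ell$ be distinct, and let $h_1,\dots,h_\ell$ be distinct. If two signals satisfy $x(g_is)=y(h_is)$ for all $i$ and all $s\in S$, then for some $i$,*

$$|\{s\in G:x(g_is)\ne y(h_is)\}|\le\Delta.$$

*Proof.* (a) It suffices to consider sets $A$ of size $k$. Each set $g^{-1}A$ meets $g'^{-1}A$ for at most $k^2$ elements $g'$. We can thus select at least $N/k^2$ elements $g$ for which these sets are pairwise disjoint. Each lies in $S$ independently with probability $\delta^k$. The total failure probability is at most $N^k\exp(-\delta^kN/(8k^2))=o(1)$.

(b) Suppose that a set $D$ violates (b). Let $\Gamma$ consist of $r$ elements $g$ with $gS\cap D=\emptyset$. Greedily choose $r$ elements $u\in D$ for which the sets $\Gamma^{-1}u$ are pairwise disjoint. This is possible because each choice excludes at most $r^2$ elements. So $S$ misses a set of $r^2$ elements that is specified by $2r$ elements of $G$. The probability that any such set is missed is at most $N^{2r}e^{-\delta r^2}\le N^{-r}$.

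(c) We expose $S$ adaptively, as in the sampling lemma of Karger et al. (1995). Fix the $g_i$ and $h_i$. On two disjoint copies of $G$, let $M_s$ be the matching with edges $(g_is,h_is)$, $1\le i\le\ell$.

Start with the empty graph. Call $s$ *useful* if at least $m=\ell\Delta/(2N)$ edges of $M_s$ join different components of the current graph. While there is a useful element $s$ that has not been examined, examine it, and add $M_s$ to the graph if $s\in S$.

Consider the potential

$$\Phi=\sum_v\log|\text{component of }v|\le2N\log(2N).$$

When a matching is added, each edge joining different components has an endpoint whose component at least doubles. These endpoints are distinct, so $\Phi$ increases by at least $m$. The number of additions is therefore at most $4N^{5/8}\log(2N)<\delta\Delta/4$.

Each examination produces an addition with probability $\delta$, independently of the past. Hence the probability of making at least $\Delta/2$ examinations is at most $e^{-\delta\Delta/16}$. Since $N^{2\ell}e^{-\delta\Delta/16}=o(1)$, with high probability the process stops sooner for every choice of the $g_i$ and $h_i$.

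When it stops, every useful element has been examined, so fewer than $\Delta/2$ elements are useful. At most $\ell\Delta/2+Nm=\ell\Delta$ pairs $(i,s)$ then give an edge between different components. The function equal to $x$ on the first copy and to $y$ on the second is constant on components. Averaging over $i$ proves (c). ∎

From now on, fix $S$ satisfying (a)–(c).

### D.2 Signals with Many Approximate Periods

The next lemma adapts the isoperimetric argument of Olson (1975).

**Lemma 6.** *Let $x$ be a signal, let $R\ge1$, and put $B=\{t:\operatorname{dist}(x,tx)\le R\}$. If $|B|\ge24R$, there is a signal $z$ fixed by all elements of $B$ with $\operatorname{dist}(x,z)\le2R$.*

*Proof.* The set $B$ is symmetric and contains the identity. Let $P=\langle B\rangle$. For $t\in B^j$ we have $\operatorname{dist}(x,tx)\le jR$.

If $B^j\ne P$, then $|B^j|\ge j|B|/3$. To see this, choose an element $t_i$ of word length $3i$ for each $0\le3i<j$. The sets $t_iB$ are disjoint subsets of $B^j$.

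Fix a coset $O=Pu$. Let $Z$ be a non-empty union of level sets of $x|_O$ with $|Z|\le|P|/2$. For $t\in P$, the signals $x$ and $tx$ differ throughout $tZ\setminus Z$. Also,

$$\sum_{t\in P}|tZ\cap Z|=|Z|^2.\tag{4}$$

Let $j$ be least with $|B^j|\ge2|Z|$. The growth bound gives $j\le1+6|Z|/|B|$. By (4), some $t\in B^j$ has $|tZ\cap Z|\le|Z|/2$. Therefore

$$|Z|/2\le jR\le R+|Z|/4,$$

and so $|Z|\le4R$.

Some value occupies more than half of $O$. Otherwise every level set would have at most $4R$ elements, and some union of them would have size in $(4R,8R]$. Since $8R\le|P|/2$, this contradicts the bound just proved.

Let $z$ take the majority value on each coset $O$, and put $Z_O=\{u\in O:x(u)\ne z(u)\}$. Then $|Z_O|\le4R\le|B|/6$. By (4), the average of $|tZ_O\setminus Z_O|$ over $t\in B$ is at least $\frac56|Z_O|$. Summing over cosets gives $\frac56\operatorname{dist}(x,z)\le R$. ∎

### D.3 Most Matching Windows Come from Nearby Translates

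Suppose that (1) holds, and put $t_g=g\pi(g)^{-1}$. Then $t_gy$ agrees with $x$ on $gS$.

**Lemma 7.** *We have $\operatorname{dist}(x,t_gy)\le J$ for all but at most $\ell+2K+48K^2\Delta=N^{3/4+o(1)}$ elements $g$.*

*Proof.* By (c), all but fewer than $\ell$ elements $g$ satisfy $\operatorname{dist}(x,t_gy)\le\Delta$. Discard the others. Translating $y$, and adjusting $\pi$ accordingly, leaves the signals $t_gy$ unchanged. We may thus assume that $\operatorname{dist}(x,y)\le\Delta$. All remaining $t_g$ then lie in

$$B=\{t:\operatorname{dist}(x,tx)\le2\Delta\}.$$

By (b), an element $t$ with $\operatorname{dist}(x,ty)>J$ equals $t_g$ for fewer than $K$ values of $g$. It therefore suffices to show that, after discarding at most $2K$ more values of $g$, at most $48K\Delta$ such elements $t$ occur. This is clear if $|B|<48\Delta$.

Otherwise take $z$ from Lemma 6, and put $X=\{x\ne z\}$ and $Y=\{y\ne z\}$. Both sets have at most $5\Delta$ elements. For $t\in B$, the signal $ty$ differs from $z$ exactly on $tY$. If $|X|,|Y|<K$, then $\operatorname{dist}(x,ty)\le J$ for every $t\in B$, and we are done. In any case, agreement on $gS$ gives

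$$gS\cap X=gS\cap t_gY\subseteq X\cap t_gY.\tag{5}$$

Suppose that $|X|\ge K$. Choose $\lfloor|X|/K\rfloor$ disjoint $K$-element subsets of $X$. By (b), for at most $2K$ elements $g$ the set $gS$ misses half or more of them. Discard these elements. For the rest, (5) gives

$$|X\cap t_gY|\ge|X|/(4K).$$

Since $\sum_t|X\cap tY|=|X||Y|$, at most $4K|Y|\le20K\Delta$ elements $t$ satisfy this inequality.

If instead $|Y|\ge K$, apply the same argument to $Y$. We use the identity $|gS\cap t_gY|=|\pi(g)S\cap Y|$ and the fact that $\pi$ is a permutation. This leaves at most $4K|X|\le20K\Delta$ elements $t$. ∎

### D.4 Excluding the Nearby Translates

We use a local version of the standard halving argument for teaching sets.

**Lemma 8.** *Let $x\ne y$ satisfy $\operatorname{dist}(x,y)\le J$, and put $\mathcal C=Gx\cup Gy$. There are $c\in\mathcal C$ and $A\subseteq G$ with $|A|\le k$ such that no other member of $\mathcal C$ within distance $J$ of $c$ agrees with $c$ on $A$.*

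*Proof.* Put $B=\{t:\operatorname{dist}(x,tx)\le J^2\}$ and $\mathcal F=\{tx,ty:t\in B\}$. The family $\mathcal F$ contains every member of $\mathcal C$ within distance $J^2-J$ of $x$.

We first find $c_0\in\{x,y\}$ and a set $A_0$ with $|A_0|\le1$ such that at most $48J^2$ members of $\mathcal F$ agree with $c_0$ on $A_0$. If $|B|<24J^2$, take $c_0=x$ and $A_0=\emptyset$.

Otherwise take $z$ from Lemma 6. Some $c_0\in\{x,y\}$ differs from $z$ at a point $u$, and we put $A_0=\{u\}$. A signal $tx$ with $t\in B$ can agree with $c_0$ at $u$ only if $t^{-1}u\in\{x\ne z\}$. The same holds for $y$. So at most $\operatorname{dist}(x,z)+\operatorname{dist}(y,z)\le5J^2$ members agree.

Given $(c_i,A_i)$, stop if it has the required distinguishing property. Otherwise some $c'\in\mathcal C\setminus\{c_i\}$ within distance $J$ of $c_i$ agrees with it on $A_i$. Form $A_{i+1}$ by adding a point where they differ. Let $c_{i+1}$ be whichever of $c_i,c'$ agrees on $A_{i+1}$ with fewer members of $\mathcal F$.

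The number of agreeing members at least halves at each step, while $\operatorname{dist}(x,c_i)\le(i+1)J$. If the process reached $i=k$, that number would be at most $48J^2/2^k<1$. But $c_k\in\mathcal F$, because $k+1\le J-1$. The process therefore stops at some $i<k$, with $|A_i|\le k$. ∎

*Proof of Theorem 4.* Suppose that $(x,y)\in\rho(S)$ and that $x,y$ lie in different orbits. By Lemma 7, we may translate $y$ so that $\operatorname{dist}(x,y)\le J$. Take $c$ and $A$ from Lemma 8. The relation $\rho(S)$ is symmetric and is preserved by translating either signal, so we may assume that $c=x$.

By (a), at least $N^{19/25-o(1)}$ elements $g$ satisfy $A\subseteq gS$. Since $19/25>3/4$, Lemma 7 shows that one of them also satisfies $\operatorname{dist}(x,t_gy)\le J$. The signal $t_gy\in\mathcal C$ then differs from $x$, lies within distance $J$ of it, and agrees with it on $A$. This contradicts Lemma 8. ∎

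*Proof of Corollary 1.* The filter in Theorem 4 has at most $2\delta N$ elements with probability at least $1/2$, which gives the upper bound.

For $\mathbb Z_2^m$, apply Theorem 3 with $k=\lceil\sqrt m\rceil$ and $M=2^{m-k+1}$. This gives

$$\log\kappa(\mathbb Z_2^m)\ge(m-k+1)(1-1/k)-o(1)=m-2\sqrt m+2-o(1).\qquad∎$$

## E Implications on Practical Models

*Proof of Proposition 2.* A progression $S$ with $k<n/2$ terms satisfies $|S-S|\le2k-1\le n-2$. Choose distinct $u,u'\notin S-S$. Consider the two signals with value $1$ at $0$, value $2$ at $u$ or at $u'$ respectively, and zeros elsewhere. They are not translates. No window contains both non-zero values, and in each signal each of these values occurs at each tap exactly once. Their window multisets therefore agree. ∎

*Proof of Corollary 2.* Put $R=S_L\cdots S_1$. The feature vector at $g$ in the last convolutional layer is a function of the window $(x(gs))_{s\in R}$, and this function does not depend on $g$. By Proposition 1, the pooled networks identify every pair in $\rho(R)$. If they separate all orbits, then $R$ is complete, so $|R|\ge\kappa(G)$. ∎
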